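# GLOBAL STABILITY OF SEIRS MODELS WITH DISEASE-INDUCED DEATH, AN ARBITRARY LATENT PERIOD AND GAMMA IMMUNITY OF SHAPE AT MOST TWO

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study SEIRS epidemics with constant recruitment, disease-induced death, an exponential infectious period, and standard, mass action or Michaelis–Menten incidence. The latent period has an arbitrary distribution. The immune period may be gamma distributed with shape at most two or, more generally, any mixture of two-stage Erlang laws. We prove that the endemic equilibrium is globally asymptotically stable whenever $\mathcal R_0>1$, with no restriction on the rates. The value two is sharp: for every larger shape there are parameters for which the endemic equilibrium is unstable. As a special case we determine the global dynamics of the Ebola model of Mondal, Hanif and Biswas.

**KEYWORDS:** SEIRS model; Standard incidence; Waning immunity; Distributed delay; Global stability; Lyapunov functional.

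**AMS Subject Classification:** 92D30, 34D23, 45M10

## 1. INTRODUCTION

Mondal, Hanif and Biswas [11] described Ebola virus disease with reinfection by the system

$$
\begin{aligned}
S'&=A-\beta SI/N+\rho R-\mu S, & E'&=\beta SI/N-(\gamma+\mu)E,\\
I'&=\gamma E-(\delta+\sigma+\mu)I, & R'&=\delta I-(\rho+\mu)R,
\end{aligned}\tag{1.1}
$$

where $N=S+E+I+R$. Their stability analysis is local. It leaves open whether a large outbreak settles down, or whether latency, loss of immunity and deaths can together sustain recurrent waves.

Global results are known for several related models. Korobeinikov [5] treated SEIR and SEIS models with mass action. Li, Graef, Wang and Karsai [6] and Zhang and Ma [13] studied SEIR models with a varying population, and Vargas-De-León [12] studied standard incidence without latency. For SEIRS models with a constant population, the partial result of Li, Muldowney and van den Driessche [7] was completed by Cheng and Yang [1]. Lu and Lu [8] considered births proportional to the population, which permits a reduction to three dimensions. Melesse and Gumel [10] obtained global stability in a special case of a model with constant recruitment. To our knowledge, the problem for (1.1) with arbitrary parameters has remained open.

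The distributions of the waiting times also matter. Hethcote, Stech and van den Driessche [3] showed that three successive immune stages can produce periodic solutions. This raises the question of which distributions exclude oscillation for all rates.

In this paper we answer it for gamma-distributed immunity and an exponential infectious period. Global stability holds for all rates and all latent distributions exactly when the shape is at most two. The main step is an inequality for the susceptible and immune classes that does not involve the latent period. We combine it with Jensen's inequality and a Volterra-type functional of the kind used by Magal, McCluskey and Webb [9]. One of our variables is modelled on the first integral of Kermack and McKendrick [4].

Section 2 formulates the model, Section 3 analyzes it, and Section 4 returns to (1.1).

## 2. MODEL FORMULATION

Let $A,\beta,\mu>0$ be the recruitment, transmission and natural death rates. Infectious individuals recover at rate $\delta\ge0$ and die of the disease at rate $\sigma\ge0$. Put $b=\delta+\sigma+\mu$. The incidence is

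$$J=\frac{\beta SI}{p+qN},\qquad p,q\ge0,\quad p+q>0 .$$

Standard incidence is $(p,q)=(0,1)$, and mass action is $(p,q)=(1,0)$.

The latent period has an arbitrary law $F$ on $[0,\infty)$. The immune period has a law $G$ on $[0,\infty]$. Write $\bar F(s)=F((s,\infty))$ and $P(s)=G((s,\infty])$. With $S=N-E-I-R$, the model is

$$N'=A-\mu N-\sigma I,\qquad (E+I)'=J-\mu E-bI,\tag{2.1}$$

$$
\begin{aligned}
E(t)&=e^{-\mu t}E^\circ(t)+\int_0^te^{-\mu s}\bar F(s)J(t-s)\,ds,\\
R(t)&=e^{-\mu t}R^\circ(t)+\delta\int_0^te^{-\mu s}P(s)I(t-s)\,ds .
\end{aligned}\tag{2.2}
$$

The data are $N(0)>0$, $I(0)\ge0$, and continuous, nonnegative, nonincreasing functions $E^\circ,R^\circ$ describing the initially latent and immune individuals. We require $S(0)\ge0$, and measure distances between data using the supremum norm for $E^\circ,R^\circ$. System (1.1) is the case of standard incidence with $\bar F(s)=e^{-\gamma s}$, $P(s)=e^{-\rho s}$, $E^\circ=E(0)\bar F$ and $R^\circ=R(0)P$.

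Our hypothesis on immunity is as follows.

**(H)** *There is a probability measure $\pi$ on $[0,\infty]$ such that $P(s)=\int(1+\rho s)e^{-\rho s}\,\pi(d\rho)$ for $s>0$.*

Here $\rho=0$ represents lifelong immunity and $\rho=\infty$ represents no immunity. By Bernstein's theorem, (H) holds if $G$ has on $(0,\infty)$ a density whose quotient by $s$ is completely monotone. It therefore covers all gamma laws of shape $0<k\le2$, all sums of two independent exponential times, and all mixtures of these.

Define

$$f=\int e^{-\mu s}F(ds),\qquad h(s)=\int_{[0,s]}e^{-\mu u-b(s-u)}F(du).$$

Then $0\le h(s)\le e^{-\mu s}$ and $\int_0^\infty h=f/b$. Equations (2.1)–(2.2) give

$$dI+bI\,dt=-e^{-\mu t}dE^\circ+\Big(\int_{[0,t]}e^{-\mu s}J(t-s)F(ds)\Big)dt .$$

Hence, if $J\ge0$, the function $e^{bt}I(t)$ is nondecreasing and

$$I(t)=I^\circ(t)+\int_0^th(s)J(t-s)\,ds,\qquad 0\le I^\circ(t)\le N(0)e^{-\mu t}.\tag{2.3}$$

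Picard iteration and Gronwall's inequality give local existence, uniqueness and continuous dependence. To obtain positivity, first replace $SI$ by $S_+I_+$ in $J$. Then $E,I,R\ge0$, and $dS\ge(A-\mu S-J)\,dt$ gives $S\ge0$. Consequently $A-(\mu+\sigma)N\le N'\le A-\mu N$, so solutions are global and bounded.

## 3. MODEL ANALYSIS

A *complete solution* is a bounded, continuous, nonnegative solution on $\mathbb R$, with $\inf N>0$, of (2.1) and

$$E(t)=\int_0^\infty e^{-\mu s}\bar F(s)J(t-s)\,ds,\qquad R(t)=\delta\int_0^\infty e^{-\mu s}P(s)I(t-s)\,ds.\tag{3.1}$$

It satisfies $I(t)=\int_0^\infty h(s)J(t-s)\,ds$ and

$$S'=A-\mu S-J+\delta\int_{[0,\infty)}e^{-\mu s}I(t-s)\,G(ds).\tag{3.2}$$

An *equilibrium* is a constant complete solution. Restricting a complete solution to $t\ge0$ gives a solution of (2.1)–(2.2), whose data are the contributions of negative times to (3.1).

### 3.1. Disease free equilibrium and basic reproduction number

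The disease free equilibrium has $S=N=N_0:=A/\mu$. The basic reproduction number is

$$\mathcal R_0=\frac{\beta_0f}{b},\qquad\text{where }\ \beta_0=\frac{\beta N_0}{p+qN_0}.$$

### 3.2. Endemic equilibrium

At an equilibrium with $I^*>0$ we have

$$J^*=\frac{bI^*}{f},\qquad N^*=N_0-\frac{\sigma I^*}{\mu},\qquad S^*=s^*(p+qN^*),\qquad s^*=\frac b{\beta f}.$$

Equation (3.2) becomes

$$A\Big(1-\frac1{\mathcal R_0}\Big)=I^*\Big(\frac bf-\delta\int_{[0,\infty)} e^{-\mu s}G(ds)-qs^*\sigma\Big).\tag{3.3}$$

Let $\mathcal R_0>1$. Since $qs^*\le1/\mathcal R_0$, the last bracket is at least $\mu+\sigma(1-1/\mathcal R_0)$. Thus (3.3) determines $I^*>0$ with $\sigma I^*<A$, and there is exactly one endemic equilibrium.

### 3.3. Stability of the equilibria

**Theorem 3.1.** *Let $F$ and $G$ be arbitrary. If $\mathcal R_0\le1$, the disease free equilibrium of (2.1)–(2.2) is stable and attracts every solution.*

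**Theorem 3.2.** *Let $F$ be arbitrary and let $G$ satisfy* (H). *If $\mathcal R_0>1$, the endemic equilibrium of (2.1)–(2.2) is stable and attracts every solution with $I\not\equiv0$.*

**Theorem 3.3.** *Let $G$ be a gamma law of shape $k>2$. There are positive rates and an exponential law $F$ for which the model with standard incidence has $\mathcal R_0>1$ and an unstable endemic equilibrium.*

### 3.4. Reduction to complete solutions

Take a sequence of solutions with $N(0)$ bounded, and translate the $i$th by $t_i\to\infty$. The functions $J$ and $N'$ are uniformly bounded. In (2.2)–(2.3) the kernels are integrable and the initial terms tend to zero. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a complete solution.

If every such limit is a given equilibrium, that equilibrium is attractive. It is also stable. Otherwise, solutions with data tending to the equilibrium would lie a fixed distance from it at some times $t_i$. Continuous dependence forces $t_i\to\infty$, and we would obtain a different limit.

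*Proof of Theorem 3.1.* A complete solution has $N\le N_0$ and $S\le N-I$, so $J\le\beta_0I(1-I/N_0)$. If $\bar I=\sup I>0$, then

$$\bar I\le\mathcal R_0\max_{0\le v\le\bar I}v(1-v/N_0)<\bar I,$$

which is impossible. So the disease free equilibrium is the only complete solution. □

**Lemma 3.4.** *Let $\mathcal R_0>1$. There are $\varepsilon,T>0$, depending only on the model and an upper bound for $N(0)$, such that*

$$I(t)\ge e^{-bT}\min\{\varepsilon,I(t_0)\}\qquad(t\ge t_0\ge0).$$

*Proof.* Choose $\beta_1<\beta_0$ and $T_1$ with $\beta_1\int_0^{T_1}h>1$. If $t\ge T_2$ and $I\le\varepsilon$ on $[t-T_2,t]$, then $E(t)$, $R(t)$ and $|N(t)-N_0|$ are $O(\varepsilon+e^{-\mu T_2})$. We can therefore fix $\varepsilon$ and $T_2$ so that this condition implies $J(t)\ge\beta_1I(t)$. Put $T=T_1+T_2$.

Suppose that after $t_0$ the function $I$ reaches a positive value $v$ below the asserted bound, for the first time at $t_1$. Since $e^{bt}I$ is nondecreasing, $t_1-T>t_0$ and $v\le I<\varepsilon$ on $[t_1-T,t_1]$. Then (2.3) gives $v\ge v\beta_1\int_0^{T_1}h>v$, a contradiction. □

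The limits relevant to Theorem 3.2 thus have $\inf I>0$. That theorem is reduced to the following statement, which we prove in the next two subsections.

**Proposition 3.5.** *Under the hypotheses of Theorem 3.2, the endemic equilibrium is the only complete solution with $\inf I>0$.*

### 3.5. A pointwise inequality

For $\xi>0$ put

$$g(\xi)=\xi-1-\ln\xi,\qquad
\Gamma(\xi)=\begin{cases}\xi\ln\xi-\xi+1,&\xi\le1,\\ (\xi-1)^2/2,&\xi\ge1.\end{cases}$$

The function $\Gamma$ is convex and $C^1$, and $(\xi-1)^2/2\le\Gamma(\xi)\le(\xi-1)^2$. Fix $\theta\in[0,1)$. Let $\chi(\ell)=(e^{\theta\ell}-1)/\theta$, with $\chi(\ell)=\ell$ if $\theta=0$. Then $\ell\le\chi(\ell)\le e^\ell-1$ for all real $\ell$.

For $d,w,c>0$ define

$$M=\tfrac12\min\{1,d/c\}\,\Gamma(2w/d),\qquad U=M-2\ln(d/2).$$

We call $\{d\ge c\}$ region 1 and $\{d\le c\}$ region 2. In each region, partial derivatives refer to the $C^1$ formula valid there.

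**Lemma 3.6.** *In both regions,*

$$M_c\le0,\qquad 2M_d+M_w\le0,\qquad U_d-\theta U_c\le0.\tag{3.4}$$

*Moreover, for every real $\ell$ with $c\chi(\ell)<d-w$,*

$$w(e^{-\ell}-1)U_d+\big(d-2w-c\chi(\ell)\big)U_w-\theta we^{-\ell}U_c\le\ell.\tag{3.5}$$

*Proof.* Put

$$\xi=\frac{2w}d,\quad \tau=|\xi-1|,\quad D=\min\{1,d/c\},\quad X=\frac{c\chi(\ell)}{\max\{c,d\}},\quad u=-wU_d,\quad \omega=-\theta wU_c.$$

Differentiation gives the following values, with $\Gamma,\Gamma'$ evaluated at $\xi$.

| | $u$ | $\omega$ | $2M_d+M_w$ |
|---|---|---|---|
| Region 1 | $\xi(1+\xi\Gamma'/4)$ | $0$ | $(1-\xi)\Gamma'/d$ |
| Region 2 | $\xi\big(1+D(\xi\Gamma'-\Gamma)/4\big)$ | $\theta\xi D^2\Gamma/4$ | $\big(\Gamma-(\xi-1)\Gamma'\big)/c$ |

The first inequality in (3.4) is clear, and the second follows from convexity. The third says that $u-\omega\ge0$, which is shown below. The condition on $\ell$ reads $X<D(1-\xi/2)$, and (3.5) says that

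$$Y:=\ell+u(e^{-\ell}-1)-\omega e^{-\ell}+\Gamma'(\xi)\big(D(\xi-1)+X\big)\ge0.$$

We shall use the following bound, obtained by minimizing over $\ell$:

$$a\ell+u(e^{-\ell}-1)\ge-a\,g(u/a)\qquad(a,u>0).\tag{3.6}$$

**Case I: $\xi\ge1$.** Here $\Gamma'=\tau$. In both regions $\omega\le\xi D^2\tau^2/8$ and $u-\omega\ge\xi(1+D\tau/4)$.

*(a) Suppose $\ell\le0$.* Then $\ell\le X\le0$ and $e^{-\ell}-1\ge|\ell|$, so

$$Y\ge\xi D\tau|\ell|/4-\xi D^2\tau^2/8+D\tau^2.$$

This is nonnegative if $\tau\le1$. If $\tau>1$, then $|\ell|\ge|X|\ge D(\tau-1)/2$, and $Y\ge D\tau^2-\xi D^2\tau/8\ge0$.

*(b) Suppose $\ell>0$.* Then $X>0$, so $\xi<2$.

In region 1, (3.6) gives $Y\ge\tau^2-g(u)$. Write $\alpha=\xi/2$ and $v=1+\alpha^2$, so that $u=1+\tau v$. We have

$$v(v-\tau)=(1+\alpha^2)\big(1+(1-\alpha)^2\big)=2-2\alpha(1-\alpha)+\alpha^2(1-\alpha)^2\le2.$$

Since $\ln u\ge2(u-1)/(u+1)$, it follows that $g(u)\le\tau^2v^2/(2+\tau v)\le\tau^2$.

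In region 2 we have $X\ge\ell$, $\omega\le D\tau^2/4$ and $0\le u/\xi-1\le3D\tau/8$. By (3.6),

$$Y\ge\tfrac34D\tau^2-\xi g(u/\xi)\ge\tfrac34D\tau^2-(3D\tau/8)^2\ge0.$$

**Case II: $\xi<1$.** Put $L=-\ln\xi=-\Gamma'$. Then $\xi L\le\tau$ and $0\le L-\tau\le\tau^2/(2\xi)$. In both regions

$$u\le\xi,\qquad\omega\le D\tau^2/4,\qquad u-\omega\ge\xi(1-D\tau/2).$$

*(a) Suppose $\ell>0$.* Then $0<X<D\tau+D\xi/2\le D$ and $\ell\ge\ln(1+X)$. The function $\ell+\xi(e^{-\ell}-1)$ increases for $\ell\ge0$. Therefore

$$\ell+u(e^{-\ell}-1)\ge\tau X-\tau g(1+X)+\xi g\big(1/(1+X)\big).$$

Also

$$L(D\tau-X)\ge\tau(D\tau-X)-(L-\tau)D\xi/2\ge\tfrac34D\tau^2-\tau X.$$

Since $X\le1$,

$$g\Big(\frac1{1+X}\Big)=\int_0^X\frac{s\,ds}{(1+s)^2}\ge\frac12g(1+X),\qquad g(1+X)\le Xg(2)\le\frac D3.$$

Thus $Y\ge\frac12D\tau^2-\frac12(3\tau-1)g(1+X)$. This is nonnegative if $3\tau\le1$. Otherwise it is at least $D(3\tau^2-3\tau+1)/6>0$.

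*(b) Suppose $\ell\le0$.* In region 1, $X\le0$ and $u=\xi(1-\epsilon)$ with $\epsilon=\xi L/4\le\tau/4$. By (3.6),

$$Y\ge\tau L-g(u)=\Gamma(\xi)-\tau\epsilon-g(1-\epsilon)\ge\tau^2\big(\tfrac12-\tfrac14-\tfrac1{16}\big)\ge0.$$

In region 2, put $r=1-e^\ell\in[0,1)$, so that $X\le-r$. Then

$$Y\ge\ell+r\big((u-\omega)e^{-\ell}+L\big)+\tfrac34D\tau^2.$$

Now $(u-\omega)e^{-\ell}\ge1+\ln(u-\omega)-\ell$ and $\ln(u-\omega)+L\ge\ln(1-D\tau/2)\ge-D\tau$. Since $\ell+r(1-\ell)=\Gamma(1-r)\ge r^2/2$, we obtain

$$Y\ge\tfrac12r^2-rD\tau+\tfrac34D\tau^2\ge0.\qquad\square$$

### 3.6. Proof of Proposition 3.5

**Step 1. Normalization.** Let a complete solution have $\inf I>0$. By (3.2), also $\inf S>0$. Put

$$y=\frac I{I^*},\qquad j=\frac J{J^*},\qquad\kappa=\frac{s^*(p+qN)}{J^*},\qquad x=\frac S{J^*\kappa}=\frac jy.$$

These functions are bounded above and bounded away from zero. Define

$$m=\frac A{\mathcal R_0J^*},\qquad\theta=\frac{q\sigma}\beta,\qquad\eta=\frac{\delta f}{b(1-\theta)}.$$

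Since $\theta=qs^*f\sigma/b\le\sigma/b$, we have $0\le\theta<1$ and $0\le\eta<1$. Equations (2.1), (3.2) and (3.3) become

$$\kappa'=m-\mu\kappa-\theta y,\tag{3.7}$$

$$(\kappa x)'=m+(1-\theta)w-\mu\kappa x-xy,\tag{3.8}$$

where

$$w(t)=1+\eta\int_{[0,\infty)}e^{-\mu s}\big(y(t-s)-1\big)G(ds).\tag{3.9}$$

Put $w_0=1$, $w_\infty=y$, and

$$w_\rho(t)=1+\int_0^\infty\rho^2se^{-(\rho+\mu)s}\big(y(t-s)-1\big)ds\qquad(0<\rho<\infty).$$

By (H), $w=\int w_\rho\,\nu(d\rho)$, where the probability measure $\nu$ is $\eta\pi$ plus an atom of mass $1-\eta$ at zero.

Keeping $\kappa$ and $y$ fixed, let $x_\rho$ be the unique bounded solution of the linear equation (3.8) with $w_\rho$ in place of $w$:

$$\kappa(t)x_\rho(t)=\int_{-\infty}^t\big(m+(1-\theta)w_\rho(s)\big)\exp\Big(-\int_s^t(\mu+y/\kappa)\Big)ds.\tag{3.10}$$

Each $w_\rho$ lies between $y_-=\min\{1,\inf y\}$ and $\max\{1,\sup y\}$. Hence $x_\rho$ has positive upper and lower bounds independent of $\rho$. By linearity, $x=\int x_\rho\,\nu(d\rho)$.

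**Step 2. One component.** We construct nonnegative, locally Lipschitz functions $V_\rho$, bounded uniformly in $t$ and $\rho$, such that almost everywhere

$$V_\rho'\le\ln x_\rho-(x_\rho-1)y-\mu\kappa\varphi(x_\rho).\tag{3.11}$$

Here $\varphi(x)=\int_1^x(1-v^{-n})\,dv$ and $n=1/(1-\theta)$. The function $\varphi$ is convex, nonnegative, and zero only at $1$. In this step we omit the subscript $\rho$ on $x$ and $w$. Put

$$\ell=n\ln x,\qquad\psi(x)=n\big(x-1-\varphi(x)\big),\qquad\Delta=(x-1)\varphi'(x)-\varphi(x)\ge0.$$

For any $C^1$ function $\zeta$, equations (3.7)–(3.8) give

$$\frac d{dt}\big(\kappa\zeta(x)\big)=(1-\theta)w\zeta'+m\big(\zeta-(x-1)\zeta'\big)-\mu\kappa\zeta-y\big[(1-\theta)x\zeta'+\theta\zeta\big].$$

The square bracket equals $x-1$ for $\zeta=\varphi$, and equals $1$ for $\zeta=\psi$. Therefore

$$(\kappa\varphi)'=(1-\theta)w(1-e^{-\ell})-m\Delta-\mu\kappa\varphi-(x-1)y,\tag{3.12}$$

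$$(\kappa\psi)'=we^{-\ell}+nm\Delta-\mu\kappa\psi-y.\tag{3.13}$$

For $\rho=0$, take $V_0=\kappa\varphi$ and use $1-e^{-\ell}\le\ell$. For $\rho=\infty$, (3.7) shows that $x\equiv1$, and we take $V_\infty=0$.

Let $0<\rho<\infty$ and put $z(t)=1+\int_0^\infty\rho e^{-(\rho+\mu)s}(y(t-s)-1)\,ds$. Then $z\ge y_-$ and

$$z'=\rho(y-z)+\mu(1-z),\qquad w'=\rho(z-w)+\mu(1-w).$$

Introduce

$$d=z+w+\rho\kappa\psi,\qquad c=\rho\kappa(1-\theta\psi)=\rho\kappa e^{-\theta\ell}>0.$$

Then $c\chi(\ell)=\rho\kappa\psi<d-w$. The purpose of these variables is that $y$ cancels from their equations. By (3.7) and (3.13),

$$
\begin{aligned}
d'&=\rho w(e^{-\ell}-1)+\rho nm\Delta+\mu(2-d),\\
w'&=\rho\big(d-2w-c\chi(\ell)\big)+\mu(1-w),\\
c'&=\rho m-\theta\rho we^{-\ell}-\theta\rho nm\Delta-\mu c.
\end{aligned}
$$

If $d<2y_-$ at some time, then $\psi<0$ and $\ell<0$ there, so $d'\ge\mu(2y_--d)>0$. Following this inequality backwards in time contradicts the boundedness of $d$. Thus $d\ge2y_-$.

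Let

$$Q=2g(d/2)+M(d,w,c)=d-2+U(d,w,c)\ge0.$$

Along the solution, $Q$ is the minimum of two $C^1$ functions of time. Wherever it is differentiable, its derivative is that of any formula attaining the minimum. Since $M$ is homogeneous of degree zero, $dM_d+wM_w+cM_c=0$. Hence

$$
\begin{aligned}
\frac{Q'}\rho={}&w(e^{-\ell}-1)+nm\Delta\\
&+w(e^{-\ell}-1)U_d+\big(d-2w-c\chi(\ell)\big)U_w-\theta we^{-\ell}U_c\\
&+nm\Delta(U_d-\theta U_c)+mM_c+\frac\mu\rho\Big(2M_d+M_w-\frac{(d-2)^2}d\Big).
\end{aligned}
$$

By Lemma 3.6, the second line is at most $\ell$ and the third is nonpositive. Together with (3.12), this proves (3.11) for

$$V_\rho=\kappa\varphi(x)+(1-\theta)Q/\rho.$$

Finally, $|z-1|$, $|w-1|$ and $|d-2|$ are at most $C\rho$, with $C$ independent of $t$ and $\rho$. Since $d\ge2y_-$ and $w$ is bounded, $Q\le C'(|d-2|+|w-1|)$. This gives the uniform bound on $V_\rho$.

**Step 3. The Lyapunov functional.** We return to the original $x$ and $w$. The right side of (3.11) is concave in $x_\rho$. By Fubini's theorem and Jensen's inequality, $V=\int V_\rho\,\nu(d\rho)$ satisfies, for $t_1<t_2$,

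$$V(t_2)-V(t_1)\le\int_{t_1}^{t_2}\big[g(y)-g(j)-\mu\kappa\varphi(x)\big]dt.$$

Here we used $\ln x-(x-1)y=g(y)-g(j)$.

The function $K=bh/f$ is a probability density with finite mean, and $y=K*j$. Define

$$H(t)=\int_0^\infty\Big(\int_s^\infty K\Big)g\big(j(t-s)\big)\,ds.$$

Jensen's inequality gives $H'=g(j)-K*g(j)\le g(j)-g(y)$. Thus $W=V+H$ is bounded and nonnegative, and

$$W(t_2)-W(t_1)\le-\mu\int_{t_1}^{t_2}\kappa\varphi(x)\,dt.\tag{3.14}$$

**Step 4. Conclusion.** First observe that $x\equiv1$ only at the endemic equilibrium. Indeed, (3.7)–(3.8) then give $w=y$, and (3.9) gives $\sup|y-1|\le\eta\sup|y-1|$. So $j=y\equiv1$.

By (3.14), $\varphi(x)$ is integrable on $\mathbb R$. Since $x'$ is bounded, $x(t)\to1$ as $t\to-\infty$. Every limit of translates towards $-\infty$ is a complete solution with $\inf I>0$ and $x\equiv1$, hence is the endemic equilibrium. Thus $y,j\to1$ and $\kappa\to\kappa^*=(m-\theta)/\mu$.

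By (3.10), $x_\rho\to1$ for each $\rho$, and so $V_\rho\to0$. Dominated convergence yields $W(t)\to0$ as $t\to-\infty$. Since $W$ is nonnegative and nonincreasing, $W\equiv0$. Then (3.14) gives $x\equiv1$. This proves Proposition 3.5 and Theorem 3.2. □

### 3.7. Proof of Theorem 3.3

The mechanism of instability is the one found in [3]. After rescaling time, $G$ has Laplace transform $\hat G(\lambda)=(1+\lambda)^{-k}$. Since $k>2$, there is $r>0$ with $\operatorname{Im}\hat G(ir)>0$.

On the quarter circle from $r$ to $ir$ we have $|\hat G|<1$. The continuous function $\arg(1-\hat G(\lambda))-2\arg\lambda$ passes there from $0$ to a value below $-\pi$. Hence, for some $a>0$,

$$a\lambda^2+1-\hat G(\lambda)\tag{3.15}$$

has a zero with positive real part.

Take standard incidence and let $F$ be exponential with rate $\gamma$. Then $\kappa^*=\Theta/(\mathcal R_0-1)$, where $\Theta=(E^*+I^*+R^*)/J^*$ does not depend on $\beta$. Whatever the other rates are, we can therefore choose $\beta$ so that $\mathcal R_0>1$ and $\kappa^*=a\delta$.

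Linearizing (3.7)–(3.9), $j=xy$ and $y=K*j$ gives the characteristic equation

$$1=\hat K(\lambda)\,\frac{\kappa^*\lambda+m+(1-\theta)\eta\,\hat G(\lambda+\mu)}{\kappa^*\lambda+m+1-\theta},\qquad m=\mu\kappa^*+\theta.\tag{3.16}$$

As $\mu,\sigma,1/\gamma\to0$, we have $m,\theta\to0$, $\eta\to1$ and $\hat K\to\delta/(\delta+\lambda)$. The limiting equation is equivalent to

$$a\lambda^2+\lambda/\delta+1-\hat G(\lambda)=0,$$

whose left side tends to (3.15) as $\delta\to\infty$. By Hurwitz's theorem, (3.16) has a root with positive real part if $\delta$ is large and then $\mu,\sigma,1/\gamma$ are small. The right side of (3.16) tends to zero at infinity in the right half-plane, so there is a root $\lambda_0$ with maximal real part $\alpha>0$.

It remains to pass to the nonlinear system. In (2.1) and (3.1), each of $S,I,N$ is a constant plus a convolution of $j$ with an integrable kernel. So $v=j-1$ satisfies

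$$v=B*v+\mathcal N(v).$$

Here $B\in L^1(0,\infty)$, $\hat B$ is the right side of (3.16), and $\mathcal N$ is a smooth function of three convolutions of $v$ that vanishes to second order at zero.

The Paley–Wiener theorem [2, Chapter 2] states that an $L^1$ kernel whose transform omits $1$ on the closed right half-plane has an $L^1$ resolvent. Apply it to $e^{-2\alpha s}B(s)$. It shows that $v\mapsto v-B*v$ is invertible on the continuous functions on $(-\infty,0]$ with finite norm $\sup e^{-2\alpha t}|v(t)|$. For small $\varepsilon>0$, the contraction principle in this space gives a solution

$$j(t)=1+\varepsilon\operatorname{Re}e^{\lambda_0t}+O(\varepsilon^2e^{2\alpha t}),\qquad t\le0.$$

The corresponding compartments are positive and not all constant, and the data they define at time $t$ tend to the equilibrium data as $t\to-\infty$. Hence the equilibrium is unstable. □

## 4. APPLICATION TO THE EBOLA MODEL

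The exponential law satisfies (H). Theorems 3.1 and 3.2 therefore give the following result.

**Corollary 4.1.** *Consider (1.1) with positive parameters and nonnegative data with $N(0)>0$. Let*

$$\mathcal R_0=\frac{\beta\gamma}{(\gamma+\mu)(\delta+\sigma+\mu)}.$$

*If $\mathcal R_0\le1$, the disease free equilibrium is globally asymptotically stable. If $\mathcal R_0>1$, the endemic equilibrium is stable and attracts every solution with $E(0)+I(0)>0$.*

The values tabulated in [11] are $A=9863$, $\beta=0.9$, $\gamma=0.083$, $\delta=0.15$, $\sigma=0.025$, $\rho=0.023$ and $\mu=5.48\times10^{-5}$. They give $\mathcal R_0\approx5.14$, $I^*\approx3.8\times10^5$ and $N^*\approx4.6\times10^6$, whereas $N_0\approx1.8\times10^8$. The model population falls by a factor of about 39, far outside the range of a constant population approximation. Nevertheless, every outbreak converges to the endemic state.

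## 5. CONCLUSIONS

In the model (2.1)–(2.2), neither the latent distribution nor disease-induced mortality can sustain oscillations when the immune period satisfies (H). Among gamma laws of immunity, shape at most two is necessary and sufficient for the endemic equilibrium to be globally stable for all admissible parameters with $\mathcal R_0>1$.

The proof uses the fact that recoveries, disease deaths and infectivity are all proportional to $I$. It does not cover non-exponential infectious periods or transmission after death, and we do not claim that (H) is necessary outside the gamma family.
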